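# Approximate Phases of Multi-Commodity Nash Flows Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash flows over time in the deterministic queuing model with positive transit times and several commodities, each entering at a constant rate during a bounded interval. We ask how many phases are needed to describe the slopes of the earliest arrival times, that is, the labels of the multi-commodity thin flow, up to an $L^2$-error $\varepsilon$. Suppose that the size of the network and the inflow durations are bounded, and that capacities and inflow rates lie in a fixed positive range. Then the worst-case answer is $2^{\Theta(1/\varepsilon)}$. The upper bound holds for every equilibrium and does not depend on the transit times. It implies that, in such networks, the slopes converge strongly whenever the arrival times converge. The lower bound is attained on one fixed acyclic graph, with numerical data depending on $\varepsilon$. If all commodities share their origin, or all share their destination, a number of phases polynomial in $1/\varepsilon$ suffices.

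*MSC:* 05C21, 91A13, 90B20.

## 1. Introduction

A traffic forecast is usually reported in time slices. For each slice it tells us how fast the queues grow and how quickly the travel times change. Such a report is meaningful only if these rates are nearly constant on short slices. If selfish route choice could make them flicker on ever finer time scales under constant demand, no resolution would be fine enough. In this article we determine how much flickering the deterministic queuing model allows.

In this model each road has a transit time and a capacity, and flow exceeding the capacity waits in a first-in-first-out queue. In a *Nash flow over time* almost every particle takes a fastest route. For a single commodity, Koch and Skutella [8] described these equilibria by *phases*. Within a phase the earliest arrival times are linear, and their slopes are the labels of a static *thin flow with resetting*.

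Sering [13] extended thin flows to commodities with individual origins and destinations. Here a particle can be delayed by flow that departs after it, so the thin flow has to be determined for all particles at once. Its existence is derived from weak compactness in $L^2$, which gives no control of oscillations. Sering points out that the properties of the resulting functions are unknown, and conjectures that the labels are piecewise constant.

**Approximate phases.** We ask a quantitative question, which makes sense whether or not exact phases exist. Into how many intervals must the departure times be divided so that the labels are constant on each of them, up to a total error of $\varepsilon$? It is not even clear that this number is bounded over the equilibria of a single network.

### 1.1. Related work.

**A single commodity.** Existence is due to Cominetti, Correa and Larré [3]. Cominetti, Correa and Olver [4] studied the long-term behavior and showed that the number of phases can be exponential in the input size; see also Mocq, Olver and Yang [10] on Zeno behavior. Olver, Sering and Vargas Koch proved that the arrival times are unique and depend continuously on the data [11], and that approximate equilibria converge to them [12]. These stability results concern the arrival times rather than their slopes.

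**Several commodities.** Existence is treated in [3, 13], and Iryo [7] showed that equilibria need not be unique. The cases of a common origin and of a common destination are related to the single-commodity model in [13, 14]. For general commodities we know of no earlier regularity theorem for the labels beyond their boundedness.

**Methods.** Our starting point is to add up logarithms of slopes along routes. This idea underlies Bramson's entropy function for FIFO fluid networks [2]. Graf, Ritter and Vargas Koch [6] use it for the long-term behavior of tolled single-commodity equilibria, and they also work with sink-based labels and lower bounds on slopes. That strict convexity can exclude oscillations is classical [15]. From elliptic regularity we borrow Caccioppoli's cutoff argument and Widman's hole filling [16]. Our treatment of minima is in the spirit of Bourdaud and Meyer [1]. The use of a stationary measure to build Lipschitz interval maps is inspired by Deroin, Kleptsyn and Navas [5].

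### 1.2. Our contribution.

Throughout, transit times are positive and each commodity has a constant inflow rate on one bounded interval. We call a network *$K$-bounded* if it has at most $K$ nodes, arcs and commodities, all capacities and inflow rates lie in $[1/K,K]$, and all inflow intervals have length at most $K$. For fixed $K$ we prove the following.

1. Every Nash flow over time has an $\varepsilon$-description by $2^{O(1/\varepsilon)}$ phases of equal length (Theorem 1). As a consequence, convergence of arrival times implies strong convergence of their slopes (Corollary 1).
2. For $K\ge30$ this order is optimal, even if the phases may be placed freely (Theorem 2). The examples share one acyclic graph, while their real-valued data depend on $\varepsilon$.
3. With a common origin or a common destination, $(1/\varepsilon)^{O(1)}$ phases suffice (Theorem 3). The inflow intervals of the commodities may differ.

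The upper bounds concern the labels and the growth rates of the queues. Nothing similar holds for individual route flows, because any measurable split between two identical uncongested arcs is an equilibrium.

### 1.3. Outline.

Sections 2 and 3 fix the notation and the model. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats a common origin or destination, and Section 7 lists open problems. Three technical proofs are given in the appendix.

## 2. Notation

The letters $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line. Logarithms are natural, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, and $\hat g$ is the unitary Fourier transform. The maximal function $\mathcal Mg(\theta)$ is the supremum of the means of $|g|$ over intervals containing $\theta$. The Hardy–Littlewood inequality states that $\|\mathcal Mg\|\le C\|g\|$.

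For a Lipschitz function $g$ we measure the deviation from linearity by
$$D_\delta g(\theta):=\frac{g(\theta+\delta)-g(\theta)}{\delta}-g'(\theta),\qquad D_h^*g:=\sup_{0<|\delta|\le h}|D_\delta g|.$$
If $U$ is an interval of length at most $h$, then at points of differentiability $\theta,\vartheta\in U$ we have
$$\Big|g'(\theta)-\frac1{|U|}\int_Ug'\Big|\le D^*_hg(\theta),\qquad |g'(\theta)-g'(\vartheta)|\le D_h^*g(\theta)+D_h^*g(\vartheta).\tag{1}$$

Given $\delta>0$, we write $\bar p(\theta)$ for the mean of $p$ over $[\theta,\theta+\delta]$. This averaging multiplies the Fourier transform by $W(\delta\xi)$, where $W(x):=(\exp(\mathrm ix)-1)/(\mathrm ix)$. We have
$$|W(x)|\le\min\{1,2/|x|\},\qquad |W(x)-1|\le|x|,\qquad |xW'(x)|\le\min\{|x|,2\}.\tag{2}$$
If $c\le p\le C$ on $[a,b+\delta]$, then Jensen's inequality gives
$$\int_a^b\log(\bar p/p)\ge\int_a^b\big(\overline{\log p}-\log p\big)\ge-C\delta.\tag{3}$$

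## 3. Flow dynamics and Nash flows over time.

We use the model of [13], except that we name particles by their departure times. This changes the parameter of each commodity affinely.

Every arc $e$ of a directed graph $(V,E)$ has a transit time $\tau_e>0$ and a capacity $\nu_e$. Commodity $j\in J$ enters at $s_j$ with rate $r_j$ during $I_j=[a_j,b_j)\subset[0,\infty)$. It leaves the network on reaching its destination $t_j\ne s_j$, which is reachable from $s_j$. All networks are $K$-bounded.

**Feasibility.** Let $f^\pm_{j,e}$ be the in- and outflow rates, $f_e^\pm$ their sums over $j$, and $F^\pm_{j,e}$, $F_e^\pm$ the cumulative flows. Each commodity is conserved at the nodes. The waiting and exit times are
$$q_e(\theta):=\frac{F_e^+(\theta)-F_e^-(\theta+\tau_e)}{\nu_e},\qquad T_e(\theta):=\theta+\tau_e+q_e(\theta),$$
with $q_e=0$ at negative times. The outflow $f_e^-(\theta+\tau_e)$ equals $\nu_e$ if $q_e(\theta)>0$, and $\min\{f_e^+(\theta),\nu_e\}$ otherwise. The FIFO rule reads $F_{j,e}^+(\theta)=F^-_{j,e}(T_e(\theta))$. It follows that almost everywhere
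$$T_e'=f_e^+/\nu_e\ \text{ on }\{q_e>0\},\qquad T_e'=1\text{ and }f_e^+\le\nu_e\ \text{ on }\{q_e=0\}.\tag{4}$$

**Earliest arrival times.** For a walk $P=(e_1,\dots,e_k)$ let $T_P:=T_{e_k}\circ\dots\circ T_{e_1}$. A *route function* is the minimum of the $T_P$ over a non-empty set of walks with at most $K$ arcs.

For $v$ reachable from $s_j$, the earliest arrival time $\ell_{j,v}$ is the route function of all $s_j$-$v$-paths. For $e=uv$, the functions $T_e$ and $T_e\circ\ell_{j,u}$ are route functions as well. The arc $e$ is *active* for particle $\phi$ of commodity $j$ if $\ell_{j,v}(\phi)=T_e(\ell_{j,u}(\phi))$.

**Dynamic equilibria.** A feasible flow is a *Nash flow over time* if flow enters only active arcs. By [13, Sections 4 and 5], it then satisfies
$$x_{j,e}(\phi):=F_{j,e}^+(\ell_{j,u}(\phi))=F^-_{j,e}(\ell_{j,v}(\phi)).$$
Moreover, for almost all $\phi$ the vector $x_j'(\phi)$ is a static $s_j$-$t_j$-flow on the active arcs. Its value is $r_j$ for $\phi\in I_j$ and $0$ otherwise. The pair $(x',\ell')$ is the *multi-commodity thin flow*.

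**Definition 1 (Phase number).** The *$\varepsilon$-phase number* of a Nash flow over time is the least $n$ with the following property. Each $I_j$ can be divided into at most $n$ intervals such that every $\ell'_{j,v}$ has $L^2(I_j)$-distance at most $\varepsilon$ from a function that is constant on each of them.

**Trips.** Fix a Nash flow over time. A *trip* consists of a commodity $j$, a particle $\phi\in[a_j,b_j]$ and an $s_j$-$t_j$-path $P=(e_1,\dots,e_k)$ of arcs that are active for it. We write $\theta_i$ for its entrance time into $e_i$.

The active arcs form an acyclic graph. Hence, splitting proportionally at every node decomposes $x_j'(\phi)$ measurably into path flows, and these define a measure $\mu$ on trips. Under $\mu$, the departure times of commodity $j$ have density $r_j$ on $I_j$. By the substitution $\theta=\ell_{j,u}(\phi)$, the entrance times into $e$ have density $f_e^+$.

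A *follower* of a trip departs $\delta$ later and takes the same path, whether or not this is optimal. Its gaps to the trip are
$$\delta_1:=\delta,\qquad\delta_{i+1}:=T_{e_i}(\theta_i+\delta_i)-T_{e_i}(\theta_i).$$
Finally, let $\omega_e:=f_e^+/T_e'$ where $T_e'>0$, and $\omega_e:=0$ elsewhere.

**Lemma 1.** *With $\Lambda:=2K^3$ the following statements hold.*

(i) *We have $0\le T_e'\le\Lambda$ and $\|q_e'\|\le C$, and $q_e$ has compact support.*

(ii) *On $I_j$ we have $\ell'_{j,t_j}\ge K^{-3}$ almost everywhere.*

(iii) *For every trip and $0<\delta\le b_j-\phi$ we have $c\le\delta_{i+1}/\delta_i\le\Lambda$. For almost every trip, the slopes $p_i:=T'_{e_i}(\theta_i)$ exist, lie in $[c,\Lambda]$, and have product $\ell'_{j,t_j}(\phi)$.*

(iv) *For almost all $\theta$ we have $0\le\omega_e(\theta)\le\nu_e$, and $\omega_e(\theta)<\nu_e$ implies $D_\delta T_e(\theta)\ge0$ for all $\delta>0$.*

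*Proof of Lemma 1.* (i) Flow conservation gives $f_e^+\le2K^2$, which bounds $T_e'$. A volume of at most $K^3$ enters $e$, and it does so in bounded time. A positive queue discharges at rate $\nu_e$, so $\{q_e>0\}$ is bounded and has measure at most $K^4$.

(ii) For $\phi<\varphi$ in $I_j$, a volume of $r_j(\varphi-\phi)$ reaches $t_j$ between $\ell_{j,t_j}(\phi)$ and $\ell_{j,t_j}(\varphi)$. The incoming arcs have total capacity at most $K^2$.

(iii) The follower cannot beat the earliest arrival time, so
$$\delta_{k+1}\ge\ell_{j,t_j}(\phi+\delta)-\ell_{j,t_j}(\phi)\ge K^{-3}\delta.$$
Each ratio is at most $\Lambda$, hence each is at least $K^{-3}\Lambda^{-K}$. The derivatives exist for almost every trip because the departure and entrance times have densities. The function $T_P-\ell_{j,t_j}\ge0$ vanishes at $\phi$, so its derivative vanishes there too.

(iv) By (4), $\omega_e\le\nu_e$, and strict inequality requires $q_e(\theta)=0$ or $T_e'(\theta)=0$. In the first case use $q_e\ge0$. In the second, use that $T_e$ is non-decreasing. ∎

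## 4. Regularity of multi-commodity thin flows.

We record the oscillations of all queues in one measure on frequencies:
$$\mathrm d\Pi:=\sum_e|\widehat{q_e'}(\xi)|^2\,\mathrm d\xi,\qquad H(\sigma):=\Pi\{|\xi|\ge\exp\sigma\}.$$
Its total mass is at most $C$. Since $D_\delta T_e=D_\delta q_e$, Plancherel's theorem and (2) give
$$\sum_e\|D_\delta T_e\|^2\ge\tfrac14\,\Pi\{|\xi|\ge4/\delta\}.\tag{5}$$

**Lemma 2.** *For all $\sigma\ge1$ we have $H(\sigma)\le C\sigma^{-2}$.*

The idea is to take logarithms in the statement that a follower cannot beat the earliest arrival time. Concavity produces a negative quadratic term on every arc, which detects oscillations. The linear terms would have a non-positive sum if all followers reached an arc with the same gap. This fails because different commodities have been stretched by different queues. We therefore average over a long range of scales.

*Proof of Lemma 2.* Let $N$ be large in terms of $K$, and write $\Delta_e(\theta,\sigma):=D_{\exp(-\sigma)}T_e(\theta)$. By Lemma 1(i), $|\Delta_e|\le\Lambda$ and $\Delta_e$ is $\Lambda$-Lipschitz in $\sigma$.

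*Step 1: changing the scale.* For $\sigma\in[N,5N]$ put
$$B_e(\theta,\sigma):=N^2\big(\Delta_e(\theta,\sigma+N^{-2})-\Delta_e(\theta,\sigma)\big),$$
and put $B_e:=0$ for other $\sigma$. Let $M_e(\theta,\cdot)$ be the maximal function of $B_e(\theta,\cdot)$.

On $[N,5N]$, the mean of $\Delta_e(\theta,\cdot)$ over $[\sigma,\sigma+N^{-2}]$ has derivative $B_e$, and it differs from $\Delta_e$ by at most $\Lambda N^{-2}$. Thus, for $\sigma,\sigma'\in[N,5N]$,
$$|\Delta_e(\theta,\sigma')-\Delta_e(\theta,\sigma)|\le|\sigma'-\sigma|\,M_e(\theta,\sigma)+2\Lambda N^{-2}.\tag{6}$$

By (2), $B_e(\cdot,\sigma)$ is obtained from $q_e'$ by a Fourier multiplier of size at most $C\min\{x,1,N^2/x\}$, where $x=|\xi|\exp(-\sigma)$. The integral of its square over $\sigma\ge N$ is at most $C\log N$. For $|\xi|<\exp(N/2)$ it is at most $C\exp(-N)$. With the maximal inequality in $\sigma$ we obtain
$$\sum_e\iint M_e^2\,\mathrm d\theta\,\mathrm d\sigma\le C\log N\cdot H(N/2)+C\exp(-N).\tag{7}$$

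*Step 2: one trip.* Call a trip *early* if $\phi\le b_j-\exp(-2N)$. Consider an early trip with slopes $p_i$ as in Lemma 1(iii). Let $\sigma\in[2N,4N]$ and $\delta=\exp(-\sigma)$, and define
$$z_i:=\frac{\delta_{i+1}}{p_i\delta_i}-1=\frac{\Delta_{e_i}(\theta_i,-\log\delta_i)}{p_i},\qquad Z^2:=\sum_iz_i^2,\qquad\lambda_i:=\sum_{l<i}\log p_l.$$
Then $c\le1+z_i\le C$ and $|\lambda_i|\le C$, and $\lambda_i$ does not depend on $\sigma$. Since the follower cannot beat the earliest arrival time,
$$L_j(\phi,\sigma):=\log\frac{\ell_{j,t_j}(\phi+\delta)-\ell_{j,t_j}(\phi)}{\delta\,\ell'_{j,t_j}(\phi)}\le\sum_i\log(1+z_i)\le\sum_iz_i-cZ^2.$$

The scale $-\log\delta_i=\sigma-\lambda_i-\sum_{l<i}\log(1+z_l)$ differs from $\sigma-\lambda_i$ by at most $CZ$, and both lie in $[N,5N]$. Let $\tilde z_i:=\Delta_{e_i}(\theta_i,\sigma-\lambda_i)/p_i$. The Lipschitz bound gives $|\tilde z_i|\le CZ$, and (6) gives
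$$z_i\le\tilde z_i+CZ\,M_{e_i}(\theta_i,\sigma-\lambda_i)+CN^{-2}.$$
We use half of $cZ^2$ to absorb the middle terms by Young's inequality. The other half dominates a multiple of $\sum_i\tilde z_i^2$. Hence, for some $\gamma\in(0,1/(2\Lambda)]$ depending only on $K$,
$$L_j(\phi,\sigma)\le\sum_i\Big(\frac{\Delta_{e_i}-2\gamma\Delta_{e_i}^2}{p_i}+CM_{e_i}^2\Big)(\theta_i,\sigma-\lambda_i)+CN^{-2}.\tag{8}$$

*Step 3: averaging over scales.* Let $\chi(\sigma):=\max\{0,1-|\sigma-3N|/N\}$. We have
$$|\chi(\sigma+\lambda_i)^2-\chi(\sigma)^2|\le C\chi(\sigma)/N+CN^{-2}.$$
By Young's inequality, every number $\Delta$ with $|\Delta|\le\Lambda$ therefore satisfies
$$\chi(\sigma+\lambda_i)^2(\Delta-2\gamma\Delta^2)\le\chi(\sigma)^2(\Delta-\gamma\Delta^2)+CN^{-2}.$$
Multiply (8) by $\chi^2$, integrate, and shift $\sigma$ by $\lambda_i$ in the $i$-th term. All cutoffs vanish outside $[N,5N]$, so
$$\int\chi^2L_j\,\mathrm d\sigma\le\sum_i\int\Big(\chi^2\,\frac{\Delta_{e_i}-\gamma\Delta_{e_i}^2}{p_i}+CM_{e_i}^2\Big)(\theta_i,\sigma)\,\mathrm d\sigma+\frac CN.\tag{9}$$
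Each summand now depends only on the arc and on the entrance time.

*Step 4: adding up the trips.* Integrate (9) over the early trips. By (3), the left side is at least $-CN\exp(-2N)$. The other trips have measure at most $C\exp(-2N)$, so including them on the right costs at most $CN\exp(-2N)$. Since entrance times have density $f_e^+\le C$, we get
$$0\le\sum_e\iint\chi^2\omega_e(\Delta_e-\gamma\Delta_e^2)\,\mathrm d\theta\,\mathrm d\sigma+C\sum_e\iint M_e^2\,\mathrm d\theta\,\mathrm d\sigma+\frac CN.$$

By Lemma 1(iv), $\Delta_e-\gamma\Delta_e^2\ge0$ wherever $\omega_e<\nu_e$. We may thus replace $\omega_e$ by $\nu_e$. The linear term then disappears, because $\int\Delta_e\,\mathrm d\theta=0$ for compactly supported $q_e$. By (5), the quadratic term is at most $-cN\,H(5N)$. Together with (7) this yields
$$H(5N)\le C\,\frac{\log N}N\,H(N/2)+\frac C{N^2}.$$
Starting from $H\le C$, three applications give, for large $\sigma$, the successive bounds $C\sigma^{-1}\log\sigma$, $C\sigma^{-2}\log^2\sigma$ and $C\sigma^{-2}$ on $H(\sigma)$. For bounded $\sigma$ the claim is trivial. ∎

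To pass from queues to arrival times, we define the non-decreasing function
$$\Omega(h):=\int\min\{1,|h\xi|^{1/4}\}\,\mathrm d\Pi(\xi).$$
It satisfies $\Omega(yh)\le y^{1/4}\Omega(h)$ for $y\ge1$.

**Lemma 3.** *Every route function $g$ satisfies $\|g'-1\|\le C$ and $\|D_h^*g\|^2\le C\,\Omega(h)$ for all $h>0$.*

The proof checks that the bound is preserved by compositions and minima. It can be found in the appendix.

**Theorem 1.** *For every Nash flow over time in a $K$-bounded network, every route function $g$ and all $h\in(0,\frac12]$,*
$$\|D_h^*g\|\le\frac C{\log(1/h)}\qquad\text{and}\qquad\|g'(\cdot+h)-g'\|\le\frac C{\log(1/h)}.$$
*For $\varepsilon\in(0,1]$ the $\varepsilon$-phase number is at most $2^{C/\varepsilon}$, and intervals of equal length achieve this bound.*

*Proof of Theorem 1.* Splitting at $|\xi|=h^{-1/2}$ gives $\Omega(h)\le Ch^{1/8}+H(\frac12\log\frac1h)$. Lemmas 2 and 3 yield the first inequality, and (1) yields the second.

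Now divide $I_j$ into $n$ equal intervals and replace $\ell'_{j,v}$ by its mean on each of them. By (1), the error is at most $\|D^*_{K/n}\ell_{j,v}\|$. This is at most $\varepsilon$ for some $n\le2^{C/\varepsilon}$. ∎

**Corollary 1.** *Let $g_1,g_2,\dots$ be route functions of Nash flows over time in $K$-bounded networks. If they converge pointwise to $g$ on a compact interval $U$, then $g_k'\to g'$ in $L^2(U)$.*

*Proof of Corollary 1.* Divide $U$ into intervals of length at most $h$. The means of $g_k'$ on these intervals converge. By (1) and Theorem 1,
$$\limsup_{k,l\to\infty}\|g_k'-g_l'\|_{L^2(U)}\le C/\log(1/h).$$
Since $h$ is arbitrary, the derivatives form a Cauchy sequence. Integration identifies its limit as $g'$. ∎

## 5. A matching lower bound.

In this section all constants are absolute. We construct an equilibrium whose slopes oscillate by about $1/N$ on time scales below $2^{-N}$.

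The mechanism is commutation. Suppose that one route applies the exit time map $\Phi$ and then $S$, while another applies $S$ and then $\Phi$. The routes are equally fast exactly if the two maps commute. If $S$ shrinks the time interval, this copies every feature of $\Phi$ to smaller scales. The difficulty is to find route flows that generate these exit times. We obtain them from a random walk.

Fix an integer $N\ge1$ and let
$$A:=10+\frac1N,\qquad B:=10+\frac1{100N},\qquad\eta(z):=\begin{cases}1/5&\text{if }z<0,\\0&\text{if }z\ge0.\end{cases}$$

**Lemma 4.** *There are a probability distribution $m>0$ on $\mathbb N_0\times\mathbb Z$ and functions $\alpha,\beta\ge0$ with $\alpha+\beta=m$ and the following properties. With $\alpha(-1,z):=\eta(z)m(0,z)$, we have for all $n\ge0$ and $z\in\mathbb Z$*
$$\alpha(n,z)+\beta(n,z-1)+9m(n,z)=A\,m(n+1,z),\tag{10}$$
$$\beta(n,z)+\alpha(n-1,z)+9m(n,z)=B\,m(n,z+1).\tag{11}$$
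*In both equations, each of the first two terms is at most $2m(n,z)$. Moreover,*
$$\sum_zm(n,z)=\Big(1-\frac{10}A\Big)\Big(\frac{10}A\Big)^n\qquad\text{and}\qquad\sum_{n\ge N}\max_zm(n,z)\ge\frac cN.$$

The proof is in the appendix.

**Three interval maps.** Let $\kappa:=5/A<1/2$. Consider the Cantor set generated by the maps $\theta\mapsto\kappa\theta$ and $\theta\mapsto1-\kappa+\kappa\theta$, numbered $0$ and $1$. We index its gaps by binary words $w$. Thus $U_\emptyset:=(\kappa,1-\kappa)$, and $U_{iw}$ is the image of $U_w$ under map $i$.

If $w$ has length $n$, then $|U_w|=2^{-n}\sum_zm(n,z)$. We can therefore divide $U_w$, from left to right, into *cells* $U_{w,z}$, $z\in\mathbb Z$, of lengths $2^{-n}m(n,z)$. Define $\Phi$, $S_0$ and $S_1$ to be increasing and affine on each cell, with
$$\Phi(U_{w,z})=U_{w,z+1},\qquad S_i(U_{w,z})=U_{iw,z}.$$
These maps preserve the order of the cells, and the cells have full measure in $[0,1]$. Hence they extend to absolutely continuous increasing bijections from $[0,1]$ onto $[0,1]$, $[0,\kappa]$ and $[1-\kappa,1]$, respectively. By construction, $\Phi\circ S_i=S_i\circ\Phi$.

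**The network.** For each $\Gamma\in\{\Phi,S_0,S_1\}$ we take two *bottleneck arcs* $e_\Gamma^1$ and $e_\Gamma^2$, and all six are node-disjoint. Their transit time is $1+\Gamma(0)$. Their capacity is $B/2$ for $\Gamma=\Phi$ and $A/2$ otherwise. The *window* of $e^1_\Gamma$ is $[2,3]$, and that of $e_\Gamma^2$ is $[6,7]$.

All other arcs have capacity $10$ and, unless stated otherwise, transit time $1$. For $i=0,1$ we link the head of $e^1_{S_i}$ to the tail of $e^2_\Phi$, and the head of $e^1_\Phi$ to the tail of $e^2_{S_i}$. There are twelve commodities.

- Two *main commodities* $i=0,1$ have rate $1/2$ during $[1,2)$. Each has a new origin with arcs to the tails of $e^1_{S_i}$ and $e^1_\Phi$, and a new destination with arcs from the heads of $e_\Phi^2$ and $e^2_{S_i}$.
- Three *balancing commodities*, one for each $\Gamma$, enter during $[1,2)$. The rate is $9$ for $\Phi$ and $9/2$ for $S_i$. Each has a new origin with arcs to the tails of $e_\Gamma^1$ and $e_\Gamma^2$, of transit times $1$ and $5$. Each has a new destination with arcs from their heads, of transit times $5$ and $1$.
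- Six *filling commodities* each travel from the tail to the head of one bottleneck. They enter at three times its capacity during the time unit before its window.
- One *forcing commodity* travels from the tail to the head of $e_\Phi^2$, with rate $1/5$ during $[6+\kappa,\,6+\inf U_{\emptyset,0})$.

The graph is acyclic, has 22 nodes and 30 arcs, and does not depend on $N$. The network is $30$-bounded. Each main or balancing commodity has exactly two routes, and every inner node of these routes is reached from its origin by only one path. The other commodities have one route.

**Theorem 2.** *For every sufficiently small $\varepsilon>0$, one of these $30$-bounded networks has a Nash flow over time whose $\varepsilon$-phase number is at least $2^{c/\varepsilon}$.*

*Proof of Theorem 2.* Consider the particles of main commodity $i$ that depart during $1+U_{w,z}$, where $w$ has length $n$. Their volume is $2^{-n-1}m(n,z)$. At constant rates, we send a volume of $2^{-n-1}\alpha(n,z)$ through $e^1_{S_i}$ and $e^2_\Phi$, and the rest through $e^1_\Phi$ and $e_{S_i}^2$.

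We claim that the balancing commodities can be routed so that
$$T_{e_\Gamma^1}(2+\theta)=5+\Gamma(\theta)\quad\text{and}\quad T_{e_\Gamma^2}(6+\theta)=9+\Gamma(\theta)\qquad\text{for }\theta\in[0,1].$$
The table lists the volumes entering during the cell $U_{w,z}$ of the respective window. The two middle columns exclude the balancing flow, and the column for $e^2_\Gamma$ assumes the first identity.

| $\Gamma$ | into $e_\Gamma^1$ | into $e_\Gamma^2$ | balancing volume |
|---|---|---|---|
| $\Phi$ | $2^{-n}\beta(n,z)$ | $2^{-n}\alpha(n-1,z)$ | $2^{-n}\cdot9m(n,z)$ |
| $S_i$ | $2^{-n-1}\alpha(n,z)$ | $2^{-n-1}\beta(n,z-1)$ | $2^{-n-1}\cdot9m(n,z)$ |

For $n=0$, the entry $\alpha(-1,z)$ is supplied by the forcing commodity.

By Lemma 4, the balancing volume exceeds the other two entries of its row. We can thus split it, at constant rates, so that both totals are equal. By (10) and (11), each total is then the capacity times $|\Gamma(U_{w,z})|$. In other words, the inflow rate is the capacity times $\Gamma'$.

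The filling commodity creates a waiting time of $2$ at the start of the window. With this inflow, the waiting time $\theta$ units later is $2+\Gamma(\theta)-\Gamma(0)-\theta\ge1$. This proves the claim, first for the arcs $e^1_\Gamma$ and then for the arcs $e_\Gamma^2$. No other arc gets a queue.

A main particle departing at $1+\theta$ arrives at $10+\Phi(S_i(\theta))=10+S_i(\Phi(\theta))$ on either route. A balancing particle arrives at $10+\Gamma(\theta)$ on either route. So all used arcs are active, and we have a Nash flow over time. Up to a shift, $\Phi'$ is the label of a balancing commodity at its destination.

Let $g$ be a step function on $[0,1)$ with at most $2^{N-1}$ steps. For each $n\ge N$, it is constant on at least half of the $2^n$ gaps of level $n$. Let $U$ be such a gap. The function $\Phi(\theta)-\theta$ vanishes at both ends of $U$ and attains the value $2^{-n}\max_zm(n,z)$. In particular, $\Phi'$ has mean $1$ on $U$, and
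$$2\int_U|\Phi'-g|\ge\int_U|\Phi'-1|\ge2\cdot2^{-n}\max_zm(n,z).$$
Summing and using Lemma 4, we find a constant $c_0>0$ with
$$\|\Phi'-g\|_{L^2(0,1)}\ge\int_0^1|\Phi'-g|\ge\frac{c_0}N.$$
The choice $N=\lfloor c_0/(2\varepsilon)\rfloor$ completes the proof. ∎

**Remark 1.** The proof gives the same lower bound for the $L^1$-error. Also, $\Phi$ is not affine near any point of the Cantor set, so these equilibria are not piecewise linear as conjectured in [13]. We do not claim that they are the only equilibria of their networks.

## 6. Common origin or common destination.

The term $C/N$ in (9) arose because the commodities reach an arc on different time scales. With a common terminal, all of them can be described by one clock. We first show that route functions have few flat parts.

**Lemma 5.** *Every route function $g$ is constant on each of at most $C$ intervals and satisfies $c\le g'\le C$ almost everywhere outside of them.*

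The reason is that the inflow into a positive queue can stop only after the last particle of some commodity. The details are in the appendix.

**A common clock.** For a common origin, let $\psi_v:=\ell_{j,v}$, which does not depend on $j$. The *clock value* of a trip is its departure time.

For a common destination $t$, let $g_v$ be the route function of all $v$-$t$-paths, and let $\psi_v(\phi):=\max\{\theta:g_v(\theta)\le\phi\}$. The clock value of a trip is now its arrival time.

Nodes for which $\psi_v$ is undefined carry no flow and are ignored. In both cases we have:

(a) $\psi_v\le T_e\circ\psi_u$ for every arc $e=uv$.

(b) Almost every trip passes each of its nodes $v$ at time $\psi_v(\phi)$, where $\phi$ is its clock value.

For a common origin this is immediate. For a common destination, (a) follows from $g_u\le g_v\circ T_e$, the continuity of $T_e$ and the maximality of $\psi_u$. For (b), suppose that a trip departing before $b_j$ passes $v$ before $\psi_v(\phi)$. Then a close follower could also reach $t$ by time $\phi$, contradicting Lemma 1(ii).

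**Pieces.** We cut the clock axis at the jumps of all $\psi_v$, at the ends of their flat parts, and at the clock values of the first and last particle of each commodity. By Lemma 5 this gives at most $C$ open *pieces*.

On a piece $I$, each $\psi_v$ is either constant or Lipschitz with slope in $[c,C]$. Almost no trip with clock value in $I$ visits a node of the first kind, because entrance times have densities and because of Lemma 1(ii). For each node $u$ of the second kind and each arc $e$ leaving it, define on $I$
$$p_u:=\psi_u',\qquad p_e:=(T_e\circ\psi_u)',$$
and extend both functions by $1$ outside $I$. Sums belonging to a piece range over these nodes and arcs. We also put $\tilde\Omega(h):=\Omega(h)+h^{1/4}$.

**Lemma 6.** *Suppose that all commodities share their origin or all share their destination. There is a constant $c_1\in(0,1)$, depending only on $K$, such that for $0<h\le1$ and $0<\rho<c_1$,*
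$$\Pi\Big\{|\xi|\ge\frac4{\rho h}\Big\}\le\frac{C\,\tilde\Omega(h)}{\log(c_1/\rho)}+Ch.$$

*Proof of Lemma 6.* Fix a piece $I$ and $\delta\in(0,h]$, and let $I_\delta:=\{\phi\in I:\phi+\delta\in I\}$. For $e=uv$ define
$$Q_e:=\bar p_e/\bar p_u,\qquad R_e:=p_uQ_e-p_e.$$
On $I_\delta$ we have
$$R_e(\phi)=p_u(\phi)\,D_{\delta'}T_e(\psi_u(\phi))\qquad\text{with }\delta':=\psi_u(\phi+\delta)-\psi_u(\phi).\tag{12}$$

*Step 1: adding up the trips.* By (a) and (b), almost every trip with clock value in $I_\delta$ satisfies $p_e=p_v$ and $\bar p_e\ge\bar p_v$ on each of its arcs. Telescoping along its path gives, for a small constant $\gamma>0$,
$$\log\frac{\bar p_{t_j}}{p_{t_j}}-\log\frac{\bar p_{s_j}}{p_{s_j}}\le\sum_{e\in P}\log\Big(1+\frac{R_e}{p_e}\Big)\le\sum_{e\in P}\frac{R_e-\gamma R_e^2}{p_e}.$$

We integrate over these trips. The clock values of commodity $j$ have density either $r_jp_{s_j}$ or $0$ throughout $I$. The left side then integrates to at least $-C\delta$. For a common origin this follows from $p_{s_j}=1$ and (3). For a common destination it follows from $p_{t_j}=1$ and $-p\log(\bar p/p)\ge p-\bar p$.

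The clock values of the trips through $e$ have density $f_e^+(\psi_u)\,p_u$, which equals $\omega_e(\psi_u)\,p_e$. By (12) and Lemma 1(iv), we may again replace $\omega_e$ by $\nu_e$. Outside $I_\delta$, the bounded function $R_e$ vanishes except on a set of measure at most $2\delta$. Therefore
$$\sum_e\int_{I_\delta}R_e^2\le C\delta+C\sum_e\Big|\int_{\mathbb R}R_e\Big|.\tag{13}$$

*Step 2: the linear term.* The functions $p_u-1$ and $p_e-1$ have compact support, and averaging preserves their integrals. Hence
$$\int R_e=\int(p_u-\bar p_u)(Q_e-1).$$
Recall that $[g]^2:=\int|\xi||\hat g|^2$ is a constant multiple of $\iint|g(x)-g(y)|^2|x-y|^{-2}\,\mathrm dx\,\mathrm dy$. Since $Q_e$ is a Lipschitz function of $(\bar p_u,\bar p_e)$, we get $[Q_e-1]\le C[\bar p_u-1]+C[\bar p_e-1]$. By Plancherel's theorem, Young's inequality and (2),
$$\Big|\int R_e\Big|\le\int\frac{|\widehat{p_u-\bar p_u}|^2}{|\delta\xi|}+\delta\,[Q_e-1]^2\le C\sum_{p\in\{p_u,p_e\}}\int\min\{|\delta\xi|,|\delta\xi|^{-1}\}\,|\widehat{p-1}|^2.\tag{14}$$

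Each such $p$ satisfies
$$\|p(\cdot+y)-p\|^2\le C\tilde\Omega(y)\qquad\text{for all }y>0.$$
Indeed, on $I$ the function $p_u$ equals $\ell'_{j,u}$ or $1/(g_u'\circ\psi_u)$, and $p_e=p_u\cdot(T_e'\circ\psi_u)$. As $\psi_u$ is bi-Lipschitz there, (1) and Lemma 3 bound the contribution of $I_y$ by $C\Omega(y)$. Lemma 3 also gives $\|p-1\|\le C$, so the remaining points contribute at most $C\min\{y,1\}$.

We now use
$$\int_0^h\min\{|\delta\xi|,|\delta\xi|^{-1}\}\frac{\mathrm d\delta}\delta\le2\min\{1,|h\xi|\}\le C\int_h^\infty\frac h{y^2}\,|\exp(\mathrm iy\xi)-1|^2\,\mathrm dy.$$
Together with (13) and (14) this yields
$$\sum_e\int_0^h\int_{I_\delta}R_e^2\,\mathrm d\phi\,\frac{\mathrm d\delta}\delta\le Ch+C\int_h^\infty\frac h{y^2}\,\tilde\Omega(y)\,\mathrm dy\le C\tilde\Omega(h).\tag{15}$$

*Step 3: back to the queues.* Restrict (15) to $\phi\in I_h$, and change variables to $\theta=\psi_u(\phi)$ and $\delta'$ as in (12). Both changes distort the measures by bounded factors, and $\delta'$ covers $(0,c_1h]$ for a suitable $c_1$.

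Taken over all pieces, $\theta$ covers $\mathbb R$ except for a set of measure at most $Ch$ and the at most $C$ intervals skipped by jumps of $\psi_u$. By (b), no flow enters $e$ during a skipped interval, so $T_e$ has at most one kink there. Thus all omitted times together contribute at most $Ch$ to $\|D_{\delta'}T_e\|^2$. It follows that
$$\int_{\rho h}^{c_1h}\Big(\sum_e\|D_{\delta'}T_e\|^2-Ch\Big)\frac{\mathrm d\delta'}{\delta'}\le C\tilde\Omega(h).$$
Now (5) proves the lemma. ∎

**Theorem 3.** *Consider a $K$-bounded network in which all commodities share their origin or all share their destination. For every Nash flow over time, every route function satisfies $\|D_h^*g\|\le Ch^c$ for $0<h\le1$. For $\varepsilon\in(0,1]$ the $\varepsilon$-phase number is at most $(2/\varepsilon)^C$.*

*Proof of Theorem 3.* For $|\xi|<4/(\rho h)$ we have $|\rho^2h\xi|^{1/4}\le(4\rho)^{1/4}\min\{1,|h\xi|^{1/4}\}$. Lemma 6 handles the remaining frequencies, so
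$$\tilde\Omega(\rho^2h)\le\Big((4\rho)^{1/4}+\frac C{\log(c_1/\rho)}+Ch^{3/4}\Big)\tilde\Omega(h).$$
Choose $\rho$ and $h_0$, depending only on $K$, such that the factor is at most $1/2$ for $h\le h_0$. Iteration gives $\tilde\Omega(h)\le Ch^c$. Both claims now follow from Lemma 3 and (1), as in Theorem 1. ∎

## 7. Conclusion and further research.

In $K$-bounded networks, the labels of all multi-commodity thin flows share a logarithmic modulus of continuity in $L^2$. For $K\ge30$ the resulting bound of $2^{O(1/\varepsilon)}$ approximate phases has the optimal order in the exponent. A common origin or destination reduces it to a polynomial. The general setting and the two special settings of [13] are therefore exponentially far apart in the time resolution they can require.

**Open problems.** The data in Theorem 2 depend on $\varepsilon$. We do not know whether one fixed Nash flow over time can have a superpolynomial phase number as $\varepsilon\to0$. It would also be interesting to know whether two commodities suffice for the exponential lower bound, and to find the best exponent in Theorem 3.

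## Appendix. Technical proofs.

*Proof of Lemma 3.* **Exit times.** Write $q_e'=g_1+g_2$, where $g_1$ contains the frequencies $|\xi|\le1/h$ and $g_2$ the others. Almost everywhere,
$$D_h^*T_e(\theta)\le\int_{\theta-h}^{\theta+h}|g_1'|+2\mathcal Mg_2(\theta).$$
Hence $\|D_h^*T_e\|^2\le C\int\min\{1,h^2\xi^2\}\,\mathrm d\Pi\le C\Omega(h)$.

**Compositions.** Suppose that the bound holds for $g=T_P$. Replacing $g(\theta+\delta)$ by $g(\theta)+\delta g'(\theta)$ inside $T_e$ shows that almost everywhere
$$D_h^*(T_e\circ g)\le\Lambda D_h^*g+g'\cdot(D^*_{Ch}T_e)\circ g.$$
The last term is read as $0$ where $g'=0$. By substitution, its squared norm is at most $C\Omega(Ch)\le C\Omega(h)$. So the bound holds for all $T_P$.

**Minima.** There are at most $C$ walks, and $2\min\{g_1,g_2\}=g_1+g_2-|g_1-g_2|$. It is thus enough to pass the bound from a bounded Lipschitz function $g$ to $|g|$.

At distance more than $h$ from the zeros of $g$, we have $D_h^*|g|=D_h^*g$. Elsewhere $D_h^*|g|\le D_h^*g+2|g'|$, and $g'=0$ almost everywhere on the zero set. It remains to bound $g'$ near the ends of each component $U$ of $\{g\ne0\}$.

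Fix a finite end of $U$. Let $U_k$ be the part of $U$ within distance $2^kh$ of it, let $m_k$ be the mean of $g'$ on $U_k$, and let $d_k:=\|D^*_{2^kh}g\|_{L^2(U)}$. We have $m_k\to0$. For bounded $U$ this holds because $g$ vanishes at both ends, and otherwise because $g$ is bounded.

If $U_k\ne U_{k+1}$, then $|U_k|=2^kh$, and (1) gives $|m_k-m_{k+1}|\le2(2^kh)^{-1/2}d_{k+1}$. Therefore
$$\|g'\|_{L^2(U_0)}\le d_0+h^{1/2}|m_0|\le C\sum_{k\ge0}2^{-k/2}d_k.$$
We square, apply the Cauchy–Schwarz inequality, and sum over all components and their ends. The total is at most $C\sum_k2^{-k/2}\Omega(2^kh)\le C\Omega(h)$.

Finally, a route function $g$ differs from the identity by a bounded function. So $|g'-1|\le\lim_{h\to\infty}D_h^*g$, and $\Omega\le C$ gives $\|g'-1\|\le C$. ∎

*Proof of Lemma 4.* We use two standard facts about an irreducible Markov chain on a countable set, with bounded total jump rates and generator $\mathcal G$. They follow from [9, Theorems 11.3.4 and 14.3.7] by uniformization.

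- If $\Psi\ge0$ satisfies $\mathcal G\Psi\le-a+\mathbf 1_F$ for some $a>0$ and a finite set $F$, then the chain has a stationary distribution $m>0$.
- If $m$ is stationary, $\Psi,g_1,g_2\ge0$ and $\mathcal G\Psi\le-g_1+g_2$, then $\mathbb E_mg_1\le\mathbb E_mg_2$.

Consider the chain on $\mathbb N_0\times\mathbb Z$ with the following jumps from $(n,z)$. The total rate is at most $41$.

| jump | $(1,0)$ | $(1,1)$ | $(0,1)$ | $(0,-1)$ | $(-1,0)$ |
|---|---|---|---|---|---|
| rate | $9$ | $1$ | $9+\eta(z)\mathbf 1_{n=0}$ | $B$ | $A\,\mathbf 1_{n\ge1}$ |

**The stationary distribution.** Let
$$y:=z-\frac n{100},\qquad L:=10^5N,\qquad\Psi:=\sqrt{y^2+L^2}+\frac n{1000}.$$
For $n\ge1$ we have $\mathcal Gy=0$ and $\mathcal Gn=-1/N$. For $n=0$ we have $\mathcal Gn=10$ and $\mathcal Gy=\eta(z)-\frac1{10}-\frac1{100N}$, so that $y\,\mathcal Gy\le-0.09|y|$.

Each jump changes $y$ by at most $1$, so the second-order Taylor terms contribute at most $41/(2L)$ to $\mathcal G\Psi$. With $F:=\{(0,z):|z|<L\}$ we obtain
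$$\mathcal G\Psi\le-\frac1{2000N}+\mathbf 1_F,\qquad\mathcal G(\Psi^2)\le-\frac\Psi{1000N}+C+4L\,\mathbf 1_F.$$

The first inequality gives a stationary distribution $m$. The coordinate $n$ is a birth-and-death chain with rates $10$ and $A$, which yields the formula for $\sum_zm(n,z)$. In particular, $m(F)\le1/N$ and $m\{n\ge N\}=(10/A)^N>0.9$.

The second inequality gives $\mathbb E_m|z|\le10\,\mathbb E_m\Psi\le CN$. By Markov's inequality, $m\{n\ge N,\ |z|\le CN\}\ge1/2$ for a suitable $C$. Hence $\sum_{n\ge N}\max_zm(n,z)\ge c/N$.

**The equations.** For $n\ge0$ put
$$X(n,z):=10m(n,z)-Bm(n,z+1),$$
$$Y(n,z):=Am(n+1,z)-9m(n,z)-m(n,z-1),$$
and put $Y(-1,z):=\alpha(-1,z)-\alpha(-1,z-1)$. Define $\alpha(n,z):=\alpha(n-1,z)+X(n,z)$ and $\beta:=m-\alpha$. This is exactly (11).

The stationarity equation at $(n,z)$ reads
$$Y(n,z)-Y(n-1,z)=X(n,z)-X(n,z-1).$$
By induction on $n$ we get $\alpha(n,z)-\alpha(n,z-1)=Y(n,z)$, which is (10).

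**Non-negativity.** Since $X$ is summable, $\lim_n\alpha(n,z)$ exists and is summable in $z$. Since $Y(n,z)\to0$, the limit does not depend on $z$, so it is zero. Thus $\alpha(n,z)=-\sum_{k>n}X(k,z)$ for all $n\ge-1$.

For $n\ge1$, stationarity says that $g=m$ satisfies
$$(19+A+B)\,g(n,z)=Ag(n+1,z)+Bg(n,z+1)+9g(n-1,z)+9g(n,z-1)+g(n-1,z-1).$$
Consequently, the functions $\alpha(n,z)$ and $m(n+1,z)/5-\alpha(n,z)$ satisfy this mean value equation for all $n\ge0$. Both vanish at infinity and are non-negative for $n=-1$. A negative minimum would propagate to the row $n=-1$, so both are non-negative everywhere.

Stationarity also gives $Am(n+1,z)\le41m(n,z)$. Hence
$$0\le\alpha(n,z)\le m(n+1,z)/5\le m(n,z),$$
which shows $\beta\ge0$. Finally, $\alpha(n-1,z)\le m(n,z)/5$, and (11) gives $\beta(n,z-1)\le m(n,z-1)\le\frac B9m(n,z)\le2m(n,z)$. ∎

*Proof of Lemma 5.* Let $e=uv$, and let $Z$ be the set of all entrance times of trips into $e$. This set is compact, and $f_e^+=0$ almost everywhere outside of it. Call the at most $K$ times $\ell_{j,u}(b_j)$ *exceptional*.

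If $\theta\in Z$ is not exceptional, then Lemma 1(iii) gives $T_e(\theta+\delta)-T_e(\theta)\ge c\delta$ for all small $\delta>0$. So $T_e'\ge c$ almost everywhere on $Z$.

On a component of the complement of $Z$, we have $T_e'=0$ until the queue is empty and $T_e'=1$ afterwards. A flat part therefore starts at the left end of the component, and this end must be exceptional. This proves the lemma for $T_e$.

Equivalently, the claim for a route function $g$ says that $g'\ge c$ almost everywhere outside $g^{-1}(Y)$, for a set $Y$ of at most $C$ values. Suppose that $g_1$ and $g_2$ have such sets $Y_1$ and $Y_2$. Then $Y_1\cup Y_2$ serves for $\min\{g_1,g_2\}$, and $Y_2\cup g_2(Y_1)$ serves for $g_2\circ g_1$. Every route function arises from at most $C$ such operations. ∎
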